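# Constrained Consensus-Based Optimization and the Freezing Threshold for the Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained consensus-based optimization (CBO) keeps its particles feasible by projection. With anisotropic noise, this makes the faces of a box absorbing. We ask how many particles are needed to keep the swarm from freezing on wrong faces. At zero temperature, where the consensus point is the best particle, the answer in dimension $d$ is $\exp(\Theta(d/\log d))$.

With fewer particles and a projected Gaussian initialization, a positive fraction of the coordinates stays wrong forever. This holds for every objective and every fixed noise level, with or without a shrinking trust region. Conversely, $\exp(O(d/\log d))$ particles and $d$ iterations suffice for the squared distance and, with suitable fixed parameters, for multimodal separable functions such as Rastrigin's. We also treat initial laws with no mass on the boundary, and Gibbs weights at low temperature.

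## 1 Introduction

This paper is about the number of particles that a consensus-based method needs to locate
$$
x^*\in\arg\min_{x\in[0,1]^d}\mathcal E(x) \tag{1.1}
$$
when $d$ is large. Any box can be rescaled to the cube without changing the form of the schemes below.

CBO was introduced by Pinnau, Totzeck, Tse and Martin [1]. It moves $N$ noisy particles towards a consensus point, their average with Gibbs weights $e^{-\alpha\mathcal E}$. Carrillo, Jin, Li and Zhu [2] made the noise coordinatewise in order to treat high dimensions. Fornasier, Klock and Riedl [3] proved global convergence through the mean-field limit. For separable objectives on $\mathbb R^d$, Bonandin, Riedl and Veneruso [4] recently showed that $\alpha$ can be chosen independently of the ambient dimension. Their sufficient number of particles is exponential in $\alpha$.

For constrained problems, Bae et al. [5] added an orthogonal projection. Beddrich, Chenchene, Fornasier, Huang and Wohlmuth [6] proved global convergence of the projected scheme with many particles. For few particles they proposed two heuristics, large noise and a shrinking trust region, and left their analysis open. Their Rastrigin experiments on boxes use $\alpha$ between $10^6$ and $10^9$ and start from projected Gaussian samples.

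Byeon, Ha and Won [7] studied the limit $\alpha=\infty$, including the projection. They bound the success probability from below by $1-(1-P_\varepsilon)^N$, where $P_\varepsilon$ depends on the dimension.

The analysis in [6] passes through a reflected diffusion. There, a particle off a face never reaches it while the consensus point lies on it. In the discrete scheme the particle can overshoot and be projected onto the face. Its drift and noise in that coordinate then vanish. Once every particle has done so, the coordinate is frozen. This suggests our question.

*How many particles does it take to keep the projected scheme from freezing on wrong faces?*

> **Algorithm: projected CBO on the cube.** For drift $\lambda$, volatility $\sigma$ and step $\Delta t$, put
> $$a=1-\lambda\Delta t\in[0,1),\qquad s=\sigma\sqrt{\Delta t}>0.$$
> Let $G^i_{k,j}$ be independent $\mathcal N(a,s^2)$ variables. Independently, draw $X_0^1,\dots,X_0^N$ i.i.d. from $\rho_0$. Iterate
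> $$X^i_{k+1}=\Pi\big(c_k+G^i_k\odot(X^i_k-c_k)\big). \tag{1.2}$$
> Unless stated otherwise, $c_k$ is the particle with the smallest value of $\mathcal E$, with ties broken by the smallest index. We call this particle the leader.

With the Gibbs mean as $c_k$, this is exactly the scheme of [6]. Their trust region adds a projection onto a ball centered at $c_k$. In either order of the two projections, the update has the form
$$
X^i_{k+1}=c_k+u^i_k\Big(\Pi\big(c_k+t^i_k\,G^i_k\odot(X^i_k-c_k)\big)-c_k\Big),\qquad t^i_k,u^i_k\in[0,1]. \tag{1.3}
$$
We allow the scalars $t^i_k,u^i_k$ to be chosen in any way.

> **Assumptions.** The initial law is a product $\rho_0=\bigotimes_j\pi_j$, and $p>0$ does not depend on $d$.
>
> **(A1)** Every $\pi_j$ gives mass at least $p$ to each of $[0,\frac14]$ and $[\frac34,1]$.
>
> **(A2)** Every $\pi_j$ gives mass at least $p$ to each of $\{0\}$ and $\{1\}$.
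>
> **(A3)** One of the following holds.
>
> (a) $\mathcal E(x)=|x-x^*|^2$ with $x^*\in[0,1]^d$, and $\sigma^2\le\lambda(1-\lambda\Delta t)$.
>
> (b) $\mathcal E(x)=\sum_jf(x_j)$, where $f\in C^2([0,1])$ has a unique minimizer and $f',f''$ have no common zero. Moreover $\lambda\Delta t=1$ and $s\le s_0(f)$, with $s_0(f)>0$ from Section 5.3.

Assumption (A2) implies (A1), and it holds for the projected Gaussians of [6]. The Rastrigin function on the boxes of [6] has the form required in (A3b). Define
$$
q=\mathbb P(G^i_{k,j}\le0)=\Phi(-a/s),\qquad 
\theta=\theta(p)=\prod_{k\ge0}\big(1-(1-p)(1-q)^k\big)>0.
$$

**Theorem 1.1.** *Fix $a,s,p$.*

*(i) Assume (A2). There is $\beta_->0$ such that, for all large $d$ and all $2\le N\le\exp(\beta_-d/\log d)$, the schemes (1.2) and (1.3) satisfy, for every objective,*
$$
\mathbb P\Big(\inf_{k\ge0}|c_k-x^*|^2\ge\theta d/8\Big)\ge1-2\exp(-\beta_-d/\log d).
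$$

*(ii) Assume (A1) and (A3). For every $\varepsilon>0$ there is $\beta_+$ such that, for all large $d$ and all $N\ge\exp(\beta_+d/\log d)$, the scheme (1.2) satisfies*
$$
\mathbb P\big(|c_d-x^*|^2\le\varepsilon d\big)\ge1-N^{-1/8}.
$$

The failure in (i) is not caused by a hard landscape, since it occurs even for linear objectives. Neither extra iterations nor the two heuristics of [6] remove it. Part (ii) shows that the swarm nevertheless beats sampling from $\rho_0$, which takes $e^{\Omega(d)}$ points for small $\varepsilon$. We know of no earlier matching bounds for the number of particles in constrained CBO as a function of the dimension.

Three further results complete the picture. Theorem 4.4 shows that freezing does not require initial mass on the boundary. Theorem 5.4 shows that the order in (i) is optimal for every $a$ and $s$. Section 6 transfers the obstruction to large finite $\alpha$.

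The results are asymptotic in $d$. At the parameters of [6] one has $q\approx0.08$ and $\theta<10^{-4}$, so there is no conflict with their successful runs at $d=100$. We claim no lower bound for moderate $\alpha$, where many particles share the weight.

Sections 2 and 3 outline the argument and its origins. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 gives applications.

| Notation | Definition |
|---|---|
| $[N]$ | $\{1,\dots,N\}$; throughout, $N,d\ge2$ |
| $\Pi$ | Projection onto $[0,1]^d$, or onto $[0,1]$ |
| $\odot$ | Coordinatewise product |
| $\xi,\ \Phi$ | A standard normal variable and its distribution function |
| $\nu(\mathcal E)$ | $\int\mathcal E\,d\nu$ |
| $\nu\le h\mu$ | $\nu(B)\le h\mu(B)$ for every Borel set $B$ |

## 2 Architecture of the proof of the main result

This section is an informal outline.

### 2.1 Step 1: absorption on faces

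While the leader lies on a face, every other particle joins it with probability at least $q$ per step. Suppose the leaders were prescribed in advance. Each coordinate would then freeze on its wrong face with probability at least $\theta$. It would first escape at time $k$ with probability at most $e^{-qk}$.

### 2.2 Step 2: what selection can change

The objective affects (1.2) only through the choice of one particle out of $N$ per step. Rescuing one coordinate at time $k$ uses about $qk$ of the resulting entropy $\log N$. After $O(\log(Nd))$ steps, no particle is left to perform a rescue. The total number of rescued coordinates is therefore of order
$$
\sum_{k\lesssim\log(Nd)}\frac{\log N}{k}.
$$
This reaches $d$ when $\log N\asymp d/\log d$.

### 2.3 Step 3: comparison with a passive particle

Given a sequence $(c_k)$, a *passive particle* follows it with fresh randomness and never leads:
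$$
Z_0\sim\rho_0,\qquad Z_{k+1}=\Pi\big(c_k+G_k\odot(Z_k-c_k)\big). \tag{2.1}
$$
Given $(c_k)$, its law is a product $\mu_k=\bigotimes_j\mu_{k,j}$. We show that the leader does at least as well as anything the passive particle achieves with probability $N^{-1/2}$. This permits order $(\log N)/k$ corrections at time $k$.

## 3 Main technical challenges

For the lower bound, a single union bound over all leader sequences only reaches $\log N\asymp\sqrt d$. We use a separate union bound on each dyadic time interval.

For the upper bound, the gain at time $k$ is only of order $(\log N)/k$, and the noise could destroy more than that. In the multimodal case we control the losses by a one-dimensional inequality that telescopes along every path of the leader (Lemma 5.3).

Several ideas have precedents. The effect of boundary handling on particle swarms is studied in [8]. The loss of unselected coordinates is known in evolutionary computation as genetic drift [9]. Counting the outcomes of selection to get lower bounds appears in [10]. Lemma 5.1 is a leave-one-out argument of the kind used in [11], and we apply it through a standard change of measure.

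## 4 Freezing below the threshold

### 4.1 A bound for all leader sequences

**Lemma 4.1.** *Given $\vartheta\in(0,1]$ and $A,\kappa>0$, there is $\beta>0$ with the following property. Put $\ell=\beta d/\log d$, and let $\mathcal I$ be a set of sequences $\mathbf i=(i_0,i_1,\dots)$ over an alphabet of size between $2$ and $e^\ell$.*

*For each $\mathbf i\in\mathcal I$, let $\tau_1^{\mathbf i},\dots,\tau_d^{\mathbf i}$ be independent variables in $\mathbb N_0\cup\{\infty\}$. Suppose that the event $\{\tau^{\mathbf i}_j=k\}$ depends on $\mathbf i$ only through $i_0,\dots,i_k$, and that*
$$
\mathbb P(\tau^{\mathbf i}_j=\infty)\ge\vartheta,\qquad \mathbb P(\tau^{\mathbf i}_j=k)\le Ae^{-\kappa k}.
$$
*Then, with probability at least $1-e^{-\ell}$, every $\mathbf i\in\mathcal I$ satisfies $\#\{j:\tau_j^{\mathbf i}>d\}\ge\vartheta d/2$.*

*Proof.* Put $A'=A/(1-e^{-\kappa})$. Choose $n_0\ge3$ and then $\beta$ so that
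$$
\frac{2A'}\kappa\sum_{n\ge n_0}e^{-\kappa n/2}\le\frac\vartheta8,\qquad 
\beta=\min\Big\{\frac{\vartheta\kappa}{96},\frac{\vartheta^2}{32n_0}\Big\}.
$$

The number of $j$ with $\tau_j^{\mathbf i}\ge n_0$ depends only on the first $n_0$ letters of $\mathbf i$. By Hoeffding's inequality and a union bound, it is at least $3\vartheta d/4$ for all $\mathbf i$, except with probability
$$
e^{n_0\ell-\vartheta^2d/8}\le e^{-n_0\ell}.
$$
Here we used $\ell\le2\beta d$.

Next let $Y_n^{\mathbf i}=\#\{j:n\le\tau_j^{\mathbf i}<2n\}$. Independence gives
$$
\mathbb E\,e^{\kappa nY_n^{\mathbf i}/2}\le\exp\big(dA'e^{-\kappa n/2}\big).
$$
By Markov's inequality, the bound
$$
Y_n^{\mathbf i}\le\frac{2A'}\kappa\,d\,e^{-\kappa n/2}+\frac{6\ell}\kappa \tag{4.1}
$$
fails with probability at most $e^{-3n\ell}$. Only $2n$ letters matter, so (4.1) holds for all $\mathbf i$ except with probability $e^{-n\ell}$.

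Sum (4.1) over $n=2^rn_0\le d$, $r\ge0$. There are at most $2\log d$ terms, so
$$
\#\{j:n_0\le\tau_j^{\mathbf i}\le d\}\le\frac{\vartheta d}8+\frac{12\beta d}\kappa\le\frac{\vartheta d}4.
$$
Since $\ell\ge\log2$, the total failure probability is at most $3e^{-n_0\ell}\le e^{-\ell}$. ∎

### 4.2 Freezing for projected initial laws

The consensus point may now be any convex combination of the current particles. We only require it to be sparse at the start.

**Theorem 4.2.** *Assume (A2) and fix $m\ge1$. There is $\beta=\beta(p,q,m)>0$ such that the following holds with $\ell=\beta d/\log d$. Let $N^m\le e^\ell$, $1\le K_0\le d$ and $w\in\{0,1\}^d$. There is an event of probability at least*
$$
1-e^{-\ell}-Nd(1-q)^{K_0}
$$
*with this property. For every run of (1.3) in which $c_k$ involves at most $m$ particles for each $k<K_0$, there is a set $S$ of at least $\theta^md/2$ coordinates such that, for $j\in S$,*
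$$
c_{k,j}=w_j\quad(k\ge0),\qquad X^i_{k,j}=w_j\quad(k\ge K_0,\ i\in[N]).
$$

*Proof.* The scheme commutes with the reflections $x_j\mapsto1-x_j$, so we may take $w=0$. Define
$$
T^i_j=\begin{cases}0,&X^i_{0,j}=0,\\ 1+\min\{k\ge0:G^i_{k,j}\le0\},&\text{otherwise.}\end{cases}
$$
These variables are independent and do not involve the objective. They satisfy $\mathbb P(T^i_j>k)\le(1-p)(1-q)^k$.

For a deterministic sequence $\mathbf i$ of $m$-tuples of indices, let $\tau_j^{\mathbf i}$ be the first $k$ such that some index $i$ in the tuple $i_k$ has $T^i_j>k$. Then $\mathbb P(\tau_j^{\mathbf i}=k)\le me^{-qk}$.

We have $\tau_j^{\mathbf i}=\infty$ exactly when, for each index $i$ occurring in $\mathbf i$, the variable $T^i_j$ is at most the time of its first occurrence. At most $m$ new indices occur at each time. Hence $\mathbb P(\tau_j^{\mathbf i}=\infty)\ge\theta^m$.

Take the event of Lemma 4.1 for the alphabet $[N]^m$, and intersect it with $\{\max_{i,j}T^i_j\le K_0\}$. The intersection has the stated probability. Given a run, let $i_k$ list the particles forming $c_k$ for $k<K_0$, and extend $\mathbf i$ arbitrarily. Put $S=\{j:\tau_j^{\mathbf i}>d\}$.

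Fix $j\in S$. We prove by induction on $k\le K_0$ that
$$
T^i_j\le k\quad\Longrightarrow\quad X^i_{k,j}=0. \tag{4.2}
$$
For $k=0$ this is the definition. Suppose it holds at some $k<K_0$. Every particle forming $c_k$ has $T^i_j\le k$, so $c_{k,j}=0$. Therefore
$$
X^i_{k+1,j}=u^i_k\,\Pi\big(t^i_kG^i_{k,j}X^i_{k,j}\big).
$$
This vanishes if $X^i_{k,j}=0$ or $G^i_{k,j}\le0$, and $T^i_j\le k+1$ implies one of the two. This proves (4.2).

At time $K_0$ all particles lie on the face $\{x_j=0\}$. So does every convex combination of them, and (1.3) keeps them there forever. ∎

*Proof of Theorem 1.1(i).* Take $m=1$, $K_0=d$, $\beta_-=\beta$, and a vertex $w$ with $|w_j-x_j^*|\ge\frac12$ for all $j$. For large $d$ we have $Nd(1-q)^d\le e^{-\ell}$. Each $j\in S$ contributes at least $\frac14$ to $|c_k-x^*|^2$. ∎

### 4.3 Initial laws with no mass on the boundary

The projection creates boundary mass by itself. The following estimate is also needed for the upper bounds.

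**Lemma 4.3.** *Assume (A1). There is $b=b(p,s)\in(0,1)$ such that, for every sequence $(c_k)$ in the cube, every $k\ge1$ and every interval $J\subset[0,1]$,*
$$
\mu_{k,j}(\{0\})\ge b^{k+1},\qquad \mu_{k,j}(\{1\})\ge b^{k+1},\qquad \mu_{k,j}(J)\ge|J|\,b^{k+1}.
$$

*Proof.* By (A1), $|Z_{0,j}-c_{0,j}|\ge\frac14$ with probability at least $p$. If $|Z_{k,j}-c_{k,j}|\ge\frac14$, the next position before projection is Gaussian, with mean in $[0,1]$ and standard deviation in $[s/4,s]$. Its density on $[-1,2]$ is at least some $b_0(s)>0$.

The particle then lands on each endpoint with probability at least $b_0$, and in $J$ with probability at least $b_0|J|$. One endpoint is at distance at least $\frac12$ from $c_{k+1,j}$. Induction gives the claim with $b=\min\{p,b_0\}$. ∎

**Theorem 4.4.** *Consider (1.2), and let $t^*$ be the first time at which the leader changes. In each of the following cases there is $\beta>0$, independent of $d$, for which the conclusion below holds.*

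*(a) Assumption (A1) holds and $H\ge1$ is a fixed integer.*

*(b) The law $\rho_0$ is uniform, $\mathbb E\log|a+s\xi|>0$, and $H=\lfloor\exp(\beta d/\log d)\rfloor$.*

*Let $N\le\exp(\beta d/\log d)$. For every objective, with probability tending to one, $|c_k-x^*|^2\ge\beta d$ for all $k\le H$, and for all $k\ge0$ if $t^*\le H$.*

*Proof.* Hold one coordinate of the consensus point at a constant value $y$. We claim that a passive particle lies at a prescribed endpoint with probability at least $p'$ at each time $1\le t\le H$. Here $p'>0$ is independent of $d$, and $y$ ranges over a set of $\pi_j$-measure at least $\frac12$.

In case (a) this follows from Lemma 4.3. In case (b) take $y\in[\frac14,\frac34]$ and put $r_k=|Z_{k,j}-y|$. Then $r_{k+1}\ge\min\{|G_{k,j}|r_k,\frac14\}$. The hypothesis gives $\chi\in(0,1)$ with $\mathbb E|a+s\xi|^{-\chi}<1$, and
$$
\mathbb E\,r_{k+1}^{-\chi}\le\mathbb E|a+s\xi|^{-\chi}\,\mathbb E\,r_k^{-\chi}+4^\chi,\qquad \mathbb E\,r_0^{-\chi}\le\frac2{1-\chi}.
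$$
These moments are thus bounded, so $\mathbb P(r_k\ge\delta)\ge\frac12$ for some $\delta>0$ and all $k$. One more step gives the claim with $p'=\frac12\Phi(-1/(s\delta))$.

Fix $h\in[N]$ and $1\le t\le H$. Prescribe $h$ as the leader before time $t$. Define $T^i_j$ and $\tau_j^{\mathbf i}$ as in Theorem 4.2, with time origin $t$, with $m=1$, and with a vertex $w$ farthest from $x^*$. Restrict to sequences with $i_0\ne h$.

The coordinates are independent. Given $X^h_{0,j}$, so are the variables $T^i_j$, $i\in[N]$, and $T^h_j\le1$ has probability at least $q$. Hence
$$
\mathbb P(\tau_j^{\mathbf i}=\infty)\ge\tfrac12q\,\theta(p'),\qquad \mathbb P(\tau_j^{\mathbf i}=k)\le e^{-qk}.
$$
Let $\beta'$ be the constant from Lemma 4.1. The proof of Theorem 4.2 shows that a fixed fraction of the coordinates of $c_k$ agrees with $w$ for all $k\ge t$. This holds for all $(h,t)$ at once, except with probability
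$$
NH\big(e^{-\beta'd/\log d}+Nd(1-q)^d\big),
$$
which tends to zero if $\beta\le\beta'/3$. This covers $k\ge t^*$ when $t^*\le H$.

For $k<t^*$, the point $c_k$ is an initial particle. By Hoeffding's inequality, every initial particle has at least $pd/2$ coordinates at distance at least $\frac14$ from those of $x^*$, except with probability $Ne^{-p^2d/2}$. Decreasing $\beta$ finishes the proof. ∎

## 5 Global convergence above the threshold

Throughout this section we use (1.2), assume (A1), and take $d$ large and $N\ge d^4$. The laws $\mu_k$ are those of (2.1) for the consensus points of the swarm. The leader does not move, so $\mathcal E(c_k)$ is nonincreasing.

### 5.1 A criterion for convergence

Write $x\prec y$ if $\mathcal E(x)<\mathcal E(y)$. The next lemma and its proof apply equally when particles are ranked lexicographically.

**Lemma 5.1.** *There is an event $\Omega_0$ of probability at least $1-(d+1)N^{-1/4}$ on which*
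$$
\mu_k(\{x:x\prec c_k\})\le N^{-3/4}\qquad\text{for all }k\le d.
$$

*Proof.* Take initial data and noise for $N+1$ particles. For each $i$, let particle $i$ passively follow the swarm formed by the other $N$. Let $E_i$ be the event that it strictly beats their leader at some time $k\le d$. All the $E_i$ have the same probability.

Suppose $i$ never leads the full swarm of $N+1$ particles up to time $d$. Deleting it then changes no consensus point, so $E_i$ does not occur. Thus at most $d+1$ of these events occur, and $\mathbb P(E_{N+1})\le(d+1)/(N+1)$. Apply Markov's inequality to the conditional probability of $E_{N+1}$ given the first $N$ particles' initial data and noise. ∎

Now let $\mathcal E(x)=\sum_jf_j(x_j)$, where each $f_j:[0,1]\to[0,1]$ has minimum $0$ and Lipschitz constant at most $L$, with $L\ge1$. The objectives in (A3) can be normalized in this way without changing the run.

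On $\Omega_0$, a probability measure $\nu\le N^{1/2}\mu_k$ gives mass at most $N^{-1/4}\le1/d$ to $\{\mathcal E<\mathcal E(c_k)\}$. Since $0\le\mathcal E\le d$, it follows that
$$
\mathcal E(c_k)\le\nu(\mathcal E)+1\qquad\text{whenever }\nu\le N^{1/2}\mu_k,\ k\le d. \tag{5.1}
$$
The measure $\nu$ may depend on the whole run. Put $k_0=\lceil\sqrt d\,\rceil$.

**Proposition 5.2.** *For $B>0$ and $\varepsilon\in(0,1)$ there is $\beta_+=\beta_+(B,\varepsilon,L,b)$ with the following property. Let $\log N\ge\beta_+d/\log d$, and consider a run in $\Omega_0$. Suppose there are product probability measures $\nu_k=\bigotimes_j\nu_{k,j}$, $k_0\le k\le d$, with*
$$
\nu_{k,j}\le h_{k,j}\,\mu_{k,j},\qquad \prod_jh_{k,j}\le N^{1/4},\qquad 
\sum_{k=k_0}^d\big(\nu_k(\mathcal E)-\mathcal E(c_k)\big)\le Bd. \tag{5.2}
$$
*Then $\mathcal E(c_d)\le2\varepsilon d+1$.*

*Proof.* Choose an interval $J_j$ of length $\varepsilon/L$ on which $f_j\le\varepsilon$. By Lemma 4.3, $\mu_{k,j}(J_j)\ge e^{-\zeta k}$ with $\zeta=\log(L/(\varepsilon b^2))$. Set
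$$
M_k=\Big\lfloor\frac{\log N}{4\zeta k}\Big\rfloor.
$$
If $M_k\ge d$ for some $k\in[k_0,d]$, apply (5.1) to $\bigotimes_j\mu_{k,j}(\cdot\mid J_j)$, and we are done.

Otherwise, replace $\nu_{k,j}$ by $\mu_{k,j}(\cdot\mid J_j)$ in the $M_k$ coordinates where $\nu_{k,j}(f_j)$ is largest. Since every $h_{k,j}\ge1$, the new measure is at most $N^{1/2}\mu_k$. By (5.1),
$$
\mathcal E(c_k)\le\nu_k(\mathcal E)-M_k\Big(\frac{\nu_k(\mathcal E)}d-\varepsilon\Big)+1.
$$
Also $\nu_k(\mathcal E)\ge\mathcal E(c_k)-1\ge\mathcal E(c_d)-1$, again by (5.1). Summing over $k$ gives
$$
\Big(\frac{\mathcal E(c_d)-1}d-\varepsilon\Big)\sum_{k=k_0}^dM_k\le(B+1)d.
$$
As $\sum_{k=k_0}^d1/k\ge\frac14\log d$, we have $\sum_kM_k\ge(\beta_+/(16\zeta)-1)d$. Take $\beta_+=16\zeta\,(1+(B+1)/\varepsilon)$. ∎

### 5.2 Convergence for the squared distance

*Proof of Theorem 1.1(ii) under (A3a).* The hypothesis says that $s^2\le a(1-a)$. Projection does not increase the distance to $x^*$. For $z,c$ in the cube we therefore have
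$$
\begin{aligned}
\mathbb E\big|\Pi(c+G\odot(z-c))-x^*\big|^2
&\le a|z-x^*|^2+(1-a)|c-x^*|^2-\big(a(1-a)-s^2\big)|z-c|^2\\
&\le a\,\mathcal E(z)+(1-a)\,\mathcal E(c).
\end{aligned}
$$
Hence
$$
(1-a)\big(\mu_k(\mathcal E)-\mathcal E(c_k)\big)\le\mu_k(\mathcal E)-\mu_{k+1}(\mathcal E).
$$
The right side telescopes, so (5.2) holds with $\nu_k=\mu_k$ and $B=1/(1-a)$. Apply Proposition 5.2 with $\varepsilon/3$, and Lemma 5.1. ∎

### 5.3 Convergence for multimodal objectives

Let $f$ be as in (A3b), normalized as above, with minimizer $z^*$. The set $\mathcal C=\{0,1\}\cup\{f'=0\}$ is finite. Write $\varrho(x)=\operatorname{dist}(x,\mathcal C)$. The following lemma is proved in the Appendix.

**Lemma 5.3.** *There are constants $\gamma,\Lambda,A>0$, $r\in(0,\frac14)$ and a function $V:[0,1]\to[0,2]$, all depending only on $f$, with these properties. For each $x\in[0,1]$ there is a sign $e(x)$ such that*
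$$
f\big(\Pi(x+e(x)t)\big)\le f(x)-\gamma\varrho(x)t+\Lambda t^2\qquad(t\ge0). \tag{5.3}
$$
*For all $x,y\in[0,1]$,*
$$
|x-y|^2\le V(y)-V(x)+A\varrho(x)|x-y|+A\,\mathbf 1\{|x-y|\ge r,\ |x-z^*|\ge r\}. \tag{5.4}
$$

*Proof of Theorem 1.1(ii) under (A3b).* Here $a=0$. Let $g=\frac12\min_{|x-z^*|\ge r}f(x)>0$, and choose an interval $J$ of positive length on which $f\le g$. Put
$$
A_1=\frac1{2r^2}+\log\frac{\sqrt{2\pi}}{|J|},\qquad A_2=\frac{8\Lambda A}g,\qquad \kappa=\log\frac1{2s^2}.
$$
Choose $s_0(f)$ so that $s\le s_0$ implies
$$
s\le\min\Big\{\frac12,\ \frac{\gamma}{12\Lambda A},\ \frac{3g}{2\gamma},\ A_2^{-1/2}\Big\},\qquad \kappa\ge24(1+A_1A_2). \tag{5.5}
$$

All sums over $k$ below run from $k_0-1$ to $d-1$. Define
$$
\delta_{k,j}=|c_{k,j}-c_{k-1,j}|,\qquad v_{k,j}=\int(z-c_{k,j})^2\,\mu_{k,j}(dz).
$$
Before projection, $Z_{k,j}$ is symmetric about $c_{k-1,j}$. Therefore
$$
\mu_{k,j}\big(|z-c_{k,j}|\ge\delta_{k,j}\big)\ge\tfrac12. \tag{5.6}
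$$
Moreover $v_{k,j}\le2\delta_{k,j}^2+2s^2v_{k-1,j}$ and $v_{k,j}\le1$. Since $2s^2\le\frac12$, this gives
$$
\sum_kv_{k,j}\le1+4\sum_k\delta_{k,j}^2. \tag{5.7}
$$

**Few coordinates are active.** Call $j$ *active* at time $k$ if $v_{k,j}>d^{-2}$. Prescribe the leaders $i_0,\dots,i_k$, so that the coordinates become independent. Count the passive particle as particle $N+1$, and let $D_n$ be the largest value of $\mathbb E(X^i_{n,j}-X^l_{n,j})^2$ over all pairs $i,l$.

The projection is 1-Lipschitz, the multipliers are independent and centered, and $c_n$ is one of the particles. Thus $D_{n+1}\le2s^2D_n$, and so $\mathbb E\,v_{k,j}\le e^{-\kappa k}$.

For $k\ge k_0-1$ we have $\kappa k\ge6\log d$. The probability that at least $U=\lceil6\log N/\kappa\rceil$ coordinates are active is then at most
$$
\binom dU\big(d^2e^{-\kappa k}\big)^U\le e^{-\kappa kU/2}\le N^{-3k}.
$$
There are $N^{k+1}$ leader sequences. Except with probability $d/N$, the actual run therefore satisfies
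$$
\#\{j\text{ active at time }k\}\le\frac{6\log N}\kappa\qquad(k_0-1\le k<d). \tag{5.8}
$$
We work on the intersection of this event with $\Omega_0$.

**Construction of $\nu_{k+1}$.** Let $\mu^\downarrow_{k+1,j}$ be the law of
$$
\Pi\big(c_{k,j}+e(c_{k,j})\,s\,|\xi|\,|Z_{k,j}-c_{k,j}|\big).
$$
By symmetry, $\mu^\downarrow_{k+1,j}\le2\mu_{k+1,j}$. From (5.3), (5.6) and $\mathbb E|\xi|\ge\frac23$ we get
$$
\mu^\downarrow_{k+1,j}(f)\le f(c_{k,j})+R_{k,j},\qquad 
R_{k,j}:=-\frac{\gamma s}3\varrho(c_{k,j})\delta_{k,j}+\Lambda s^2v_{k,j}.
$$
Start with $\nu_{k+1,j}=\mu^\downarrow_{k+1,j}$ for active $j$, and $\nu_{k+1,j}=\mu_{k+1,j}$ otherwise. For inactive $j$, the means of $f$ under these two laws differ by at most $2Ls\sqrt{v_{k,j}}\le L/d$. So for every $j$,
$$
\nu_{k+1,j}(f)\le f(c_{k,j})+R_{k,j}+L/d. \tag{5.9}
$$

Say that $j$ *jumps* at time $k$ if $\delta_{k,j}\ge r$ and $|c_{k,j}-z^*|\ge r$. Let $n_k$ be the number of such coordinates. By (5.6) they are active for large $d$, and they satisfy
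$$
\mu_{k+1,j}(J)\ge\frac{|J|}{2s\sqrt{2\pi}}\,e^{-1/(2r^2s^2)}\ge e^{-A_1/s^2}.
$$
In $\lfloor A_2s^2n_k\rfloor$ of them, replace $\nu_{k+1,j}$ by $\mu_{k+1,j}(\cdot\mid J)$. The new mean is at most $g\le f(c_{k,j})-g$. Since $R_{k,j}\ge-\gamma s/3\ge-g/2$, each replacement improves the bound (5.9) by at least $g/2$. Consequently
$$
\nu_{k+1}(\mathcal E)\le\mathcal E(c_k)+\sum_jR_{k,j}-4\Lambda As^2n_k+L+1. \tag{5.10}
$$

**Verification of (5.2).** By (5.8) and (5.5),
$$
\log\prod_jh_{k+1,j}\le\frac{6\log N}\kappa\log2+A_1A_2n_k\le(1+A_1A_2)\frac{6\log N}\kappa\le\frac14\log N.
$$
Apply (5.4) with $x=c_{k,j}$ and $y=c_{k-1,j}$, and sum over $k$. The terms in $V$ telescope, and (5.7) yields
$$
\sum_kv_{k,j}\le9+4A\sum_k\varrho(c_{k,j})\delta_{k,j}+4A\sum_k\mathbf 1\{j\text{ jumps at time }k\}.
$$
Since $4\Lambda As^2\le\gamma s/3$, it follows that
$$
\sum_{k,j}R_{k,j}\le9\Lambda d+4\Lambda As^2\sum_kn_k.
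$$
Insert this into the sum of (5.10). The terms in $n_k$ cancel. Using also $\sum_k(\mathcal E(c_k)-\mathcal E(c_{k+1}))\le d$, we obtain (5.2) with $B=9\Lambda+L+2$.

**Conclusion.** Proposition 5.2 makes $\mathcal E(c_d)/d$ as small as we wish. The failure probability is at most $(d+1)N^{-1/4}+d/N\le N^{-1/8}$. Since $z^*$ is the unique minimizer, $|x-z^*|^2\le\varepsilon/2+C_\varepsilon f(x)$ for some $C_\varepsilon$. This turns the bound on $\mathcal E(c_d)$ into $|c_d-x^*|^2\le\varepsilon d$. ∎

### 5.4 Sharpness at every noise level

Theorem 1.1(i) holds for all objectives, so one objective is enough to show that its order cannot be improved.

**Theorem 5.4.** *Assume (A1), and fix any $a\in[0,1)$ and $s>0$. There is $\beta_+$ with the following property. For large $d$ and $N\ge\exp(\beta_+d/\log d)$, there is $\eta=\eta(N,d)>0$ such that, for $\mathcal E(x)=\sum_j\eta^jx_j$,*
$$
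\mathbb P(c_d=x^*)\ge1-N^{-1/8}.
$$

*Proof.* Here $x^*=0$. First rank the particles lexicographically, and work on $\Omega_0$. Put
$$
\theta_0=\prod_{n\ge1}\big(1-(1-q)^n\big),\qquad \zeta=2\log\frac1{b^2\theta_0},\qquad M_k=\Big\lfloor\frac{\log N}{\zeta k}\Big\rfloor.
$$
Let $r_0=0$ and $r_k=\min\{d,M_1+\dots+M_k\}$. We show by induction on $k\le d$ that $c_k$ belongs to $F_k=\{x:x_1=\dots=x_{r_k}=0\}$.

Suppose this holds before time $k$. If $r_{k-1}<j\le r_k$, Lemma 4.3 gives $\mu_{k,j}(\{0\})\ge b^{2k}$. If $r_{n-1}<j\le r_n$ with $n<k$, then $c_{t,j}=0$ for $n\le t<k$. Hence $\mu_{k,j}(\{0\})\ge1-(1-q)^{k-n}$. Multiplying,
$$
\mu_k(F_k)\ge b^{2kM_k}\theta_0^{M_1}\ge N^{-1/2}.
$$
If $c_k\notin F_k$, all of $F_k$ would precede $c_k$, contradicting Lemma 5.1. This completes the induction.

For $\beta_+=2\zeta$ we have $\sum_{k\le d}M_k\ge\zeta^{-1}\log N\log d-d\ge d$. Thus $c_d=0$, except with probability $(d+1)N^{-1/4}\le\frac12N^{-1/8}$.

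Only finitely many comparisons are made up to time $d$. For each realization, the run for $\sum_j\eta^jx_j$ therefore equals the lexicographic run once $\eta$ is small. Choose $\eta$ so that they differ with probability at most $\frac12N^{-1/8}$. ∎

## 6 Applications

### 6.1 The Rastrigin benchmark

Let $f(x)=x^2+10(1-\cos2\pi x)$. A common zero of $f'$ and $f''$ would satisfy
$$
\cos2\pi x=-\frac1{20\pi^2},\qquad |x|=10\pi|\sin2\pi x|>31.
$$
So, after rescaling, $f$ meets the conditions in (A3b) on both intervals $[-6.12,5.12]$ and $[0,11.24]$ used in [6].

Take the projected Gaussian initialization of [6], $\lambda\Delta t=1$ and $s\le s_0(f)$. Let $N^*(d,\varepsilon)$ be the least $N\ge2$ for which, in rescaled coordinates, $\inf_k|c_k-x^*|^2\le\varepsilon d$ has probability at least $\frac12$. For every fixed $0<\varepsilon<\theta/8$, Theorem 1.1 gives
$$
\log N^*(d,\varepsilon)\asymp\frac d{\log d}.
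$$

### 6.2 Gibbs weights at low temperature

Now let $c_k$ be the Gibbs mean with a finite parameter $\alpha$. Freezing is then only approximate, and the next bound controls how fast it can be undone.

**Proposition 6.1.** *Work on the event of Theorem 4.2, with $N>m$. Suppose that, for each $k<K_0$, the $(m+1)$-st smallest objective value exceeds the smallest by at least $g$. Then there is a set of at least $\theta^md/2$ coordinates $j$ such that*
$$
|c_{k,j}-w_j|\le Ne^{-\alpha g}\,\Gamma_k^{\,k}\quad(k\ge1),\qquad \Gamma_k=2+\max_{n<k,\,i,\,l}|G^i_{n,l}|.
$$

*Proof.* Take $w=0$. Define $S$ as in Theorem 4.2 using the $m$ best particles, and fix $j\in S$. Put $\eta=Ne^{-\alpha g}$ and $e_k=\max\{X^i_{k,j}:T^i_j\le k\}$, so that $e_0=0$.

For $k<K_0$, the particles outside the best $m$ carry total weight at most $\eta$. For $k\ge K_0$, all particles enter the definition of $e_k$. In both cases $c_{k,j}\le e_k+\eta$.

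A particle with $T^i_j\le k+1$ has $X^i_{k,j}\le e_k$ or $G^i_{k,j}\le0$. In either case (1.3) gives $X^i_{k+1,j}\le(1+|G^i_{k,j}|)(e_k+\eta)$. Hence $e_{k+1}+\eta\le\Gamma_{k+1}(e_k+\eta)$, and the claim follows. ∎

With high probability $\Gamma_k=O(\sqrt{\log(Ndk)})$. For a given gap, the time needed to leave the wrong faces thus grows almost linearly in $\alpha$.

The last result needs no gap. It concerns the error functional in the main theorem of [6].

**Corollary 6.2.** *Let $N,d,\rho_0$ be as in Theorem 1.1(i), and let $\mathcal E$ be continuous. For Lebesgue-almost every $\omega\in\mathbb R^d$, the following holds. Run the Gibbs scheme of [6], with or without its trust region, on $\mathcal E+\langle\omega,\cdot\rangle$. If $x^*$ minimizes this objective, then for every $K\ge d$,*
$$
\liminf_{\alpha\to\infty}\ \mathbb E\Big|\frac1N\sum_{i=1}^NX^i_K-x^*\Big|^2\ge\frac{\theta d}{16}.
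$$

*Proof.* Fix the initial data and the noise. The positions generated by finite prescribed leader sequences form a countable set that does not depend on $\omega$. Two distinct positions have equal objective values only for $\omega$ in a hyperplane. By Fubini's theorem, for almost every $\omega$ the best-particle run almost surely has no ties between distinct positions.

The update is continuous in the particles and the consensus point, also with the ball projection of [6]. By induction on $k$, the Gibbs run therefore converges almost surely to the best-particle run as $\alpha\to\infty$.

By Theorem 4.2, the limiting squared error is at least $\theta d/8$ with probability at least $\frac12$. Fatou's lemma concludes the proof. ∎

## Appendix

### Proof of Lemma 5.3

The zeros of $f'$ are simple, so $|f'(x)|\ge\gamma\varrho(x)$ for some $\gamma>0$. Choose $e(x)$ with $e(x)f'(x)\le0$, and put $u=|\Pi(x+e(x)t)-x|\le t$. Taylor's formula gives
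$$
f\big(\Pi(x+e(x)t)\big)\le f(x)-\gamma\varrho(x)u+\tfrac12\|f''\|_\infty t^2.
$$
If $u<t$, the projected point is an endpoint. Then $\varrho(x)\le u<t$, so $\gamma\varrho(x)(t-u)\le\gamma t^2$. This proves (5.3) with $\Lambda=\gamma+\frac12\|f''\|_\infty$.

Choose $r$ so that the points of $\mathcal C$ are more than $4r$ apart. Note that $z^*\in\mathcal C$. Define
$$
V(y)=\begin{cases}(y-z^*)^2,&|y-z^*|\le2r,\\ 1+(y-z)^2,&|y-z|\le2r,\ z\in\mathcal C\setminus\{z^*\},\end{cases}
$$
and interpolate linearly across the gaps. Then $V$ is Lipschitz with values in $[0,2]$. By convexity of the square, $V(y)\ge(y-z^*)^2$ everywhere. Take $A=(1+\operatorname{Lip}V)/r\ge4$.

**Case $\varrho(x)\ge r$.** We have
$$
|x-y|^2+V(x)-V(y)\le(1+\operatorname{Lip}V)|x-y|\le A\varrho(x)|x-y|.
$$

**Case $\varrho(x)<r$.** Let $z\in\mathcal C$ be the point nearest to $x$. If $z=z^*$ or $|x-y|<r$, then
$$
V(y)-V(x)\ge(y-z)^2-(x-z)^2\ge|x-y|^2-2\varrho(x)|x-y|.
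$$
Otherwise the indicator in (5.4) equals one, and $|x-y|^2+V(x)-V(y)\le3\le A$. This proves (5.4). ∎
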